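# SOFT-TRIM: DISCOUNTING LABELS OF NEARLY ZERO GRADIENT IN L1 PRUNING OF DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with an $\ell_1$ penalty is one of the simplest ways to prune a deep network. The Deep-Trim theorem bounds the number of weights surviving in a layer by the number of labels with non-zero loss gradient. Under the cross-entropy loss every label qualifies, and it was left open whether labels of *nearly* zero gradient can be discounted. We show that general position does not suffice for this, but that a small random perturbation of the penalty coefficients does. For any ReLU network and any data, with high probability: (a) every bounded local minimum of the joint objective over all layers has its sparsity controlled by the labels of non-negligible gradient, with a necessary correction at ReLU kinks; (b) the same holds for every approximate stationary point of the layerwise objective, under any convex loss. The trade-off is optimal. With $d$ weights in one trainable layer, regularization strength $\lambda$ and no kinks, ignoring gradient mass $\lambda d^{-c}$ costs a factor of asymptotically $c/(c-1)$ in the worst case if $c>1$, and an unbounded factor if $c\le1$. As a consequence, cross-entropy training obeys a sparsity bound of maximum-margin type.

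## 1 INTRODUCTION

Most connections of a trained deep network can be removed with little loss of accuracy, and an $\ell_1$ penalty removes them during training. The Deep-Trim paper (Anonymous) bounds how many remain. Take a stationary point of the $\ell_1$-regularized objective of one layer. If it lies on a single linear piece of the network, and the Jacobian of that piece is in general position, then the layer has at most $Nk_{\mathcal S}$ non-zero weights. Here $Nk_{\mathcal S}$ is the number of *support labels*, the logits with non-zero loss subgradient.

For the cross-entropy loss with $N$ samples and $K$ classes this number is always $NK$, however confident the predictions are. Section 5.2 of that paper suggests that entries of the gradient close to zero should not have to be counted, which would bring the bound near that of the maximum-margin loss. The theorem also leaves out kinks, inexact solutions and joint training, and its general position hypothesis concerns a matrix that is itself produced by training.

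Related work does not settle the question. For the lasso, the support is bounded by the sample size under general position (Tibshirani (2013)), and by less under restricted isometry conditions (Foucart et al. (2020)). Representer theorems show that *some* optimal deep network has width bounded in terms of $N$ (Parhi and Nowak (2022); Shenouda et al. (2024)). For shallow networks, all global minimizers have been bounded in terms of $N$ under $\ell_p$ penalties with $p<1$ (Nakhleh and Nowak (2025)), and in terms of the number of activation regions under a total variation penalty (Del Grande et al. (2026)). These bounds do not improve when most labels are fitted confidently. Weakly regularized cross-entropy minimizers approach the maximum margin (Rosset et al. (2003); Wei et al. (2019)), but vectors that converge to a sparse limit need not be sparse.

In this work we multiply the penalty on each weight by an independent random number in $[1,1+\sigma]$, where $\sigma$ may be tiny. We have three findings.

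- **(a) Joint training.** Labels of small total gradient can be dropped from the count at all bounded local minima at once, with no general position assumption and with kinks allowed (Theorem 1). For cross-entropy, only labels of nearly minimal margin remain (Corollary 1).
- **(b) Layerwise training.** The same holds for every convex loss and every sufficiently accurate stationary point (Theorem 2). The bound $Nk_{\mathcal S}$ is the case of zero tolerance.
- **(c) Optimality.** The trade-off between tolerance and sparsity cannot be improved (Theorem 3). Without the perturbation the maximum-margin bound is false, even in general position (Section 5.2).

Random penalty coefficients come from the randomized lasso of Meinshausen and Bühlmann (2010). Li and Singer (2018) use a union bound over near-ties to analyze the lasso under a perturbed design, and our proof of (b) is in that spirit. Drusvyatskiy et al. (2016) show that generic linear perturbations make the local minima of semialgebraic problems nondegenerate. Our main tool, Lemma 3, is a quantitative statement of this kind, in the tradition of Yomdin (1983), and it uses the change of variables of Minty (1962).

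## 2 PROBLEM FORMULATION

Fix the training set, and let $w=(W^{(1)},\dots,W^{(J)})\in\mathbb R^d$ be the trainable weights. A frozen layer has an empty block. We consider networks
$$Z^{(j)}=\mathcal A_j\big(W^{(j)};\,(X^{(1)},\dots,X^{(j-1)})\big),\qquad X^{(j)}=[Z^{(j)}]_+,\qquad x(w):=Z^{(J)}\in\mathbb R^n,$$
where $\mathcal A_j$ is affine in each of its two arguments when the other is fixed. The data and frozen weights are absorbed into $\mathcal A_j$. This covers fully-connected and convolution layers, biases and skip connections. It also covers max-pooling, through $\max(s,t)=s+[t-s]_+$.

The coordinates of $Z^{(j)}$ for $j<J$ are called *gates*, and $H\ge1$ bounds their number in one layer, over all samples. The coordinates of $x$ are called *labels*. The loss $L:\mathbb R^n\to\mathbb R$ is convex, and $\lambda>0$ is the regularization strength. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

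**Definition 1 (Effective Support Labels).** *For $a\in\partial L(x(w))$ and $\tau\ge0$, let*
$$m_\tau:=\min\Big\{|S|\;:\;S\subseteq[n],\ \sum_{l\notin S}|a_l|\le\tau\lambda\Big\}.$$

Thus $m_\tau\le m_0=nnz(a)$, which is at most the number of support labels.

**Classification.** For cross-entropy we take as outputs the $n=N(K-1)$ *margins* $x_{ih}$, each being the logit of the true class of sample $i$ minus that of a wrong class $h$. Then
$$L(x)=\sum_i\log\Big(1+\sum_h e^{-x_{ih}}\Big).\tag{1}$$
The gradient is $-p$, where $p_{ih}$ is the predicted probability of class $h$. The Hessian has blocks $\mathrm{diag}(p_i)-p_ip_i^T$. Hence
$$L\in C^2,\qquad 0\preceq\nabla^2L\preceq\mathrm{diag}\big(|\partial_1L|,\dots,|\partial_nL|\big).\tag{2}$$
The logistic and exponential losses also satisfy (2).

**Other Tasks.** The squared, hinge and maximum-margin losses do not satisfy (2). They are covered in Section 4.

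**Pieces and Kinks.** The *pattern* $\pi$ of $w$ lists the signs, in $\{-,0,+\}$, of all gates. Replace the ReLU at gate $u$ by the identity if $\pi_u=+$ and by zero otherwise. This turns the gates and outputs into polynomials $z_u^\pi$ and $x^\pi$, which are affine in each block and so have degree at most $J$. By induction over layers, a point has pattern $\pi$ exactly when every $z^\pi_u$ has sign $\pi_u$ there, and then $x=x^\pi$.

Throughout, $Q$ is the support of $w$, $q=|Q|$, and $s\in\{\pm1\}^Q$ is its sign vector. We write $Q_j$ for the part of $Q$ in layer $j$, and $V$ for the Jacobian of $x^\pi$ at $w$ in the coordinates $Q$.

**Definition 2 (Kink Rank).** *Let*
$$U_j:=\{v\in\mathbb R^{Q_j}:\nabla z^\pi_u(w)\cdot v=0\text{ whenever }\pi_u=0\},\qquad\kappa_j:=|Q_j|-\dim U_j.$$
*We say that $w$ lies on a single piece if the pattern is constant near $w$ in $\mathbb R^Q$.*

On a single piece every $\kappa_j$ is zero. Gates that vanish because all their incoming weights were pruned never contribute to $\kappa_j$.

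**Lemma 1.** *For $q\ge1$, at most $(22JH)^{(J-1)q}$ patterns occur on $\mathbb R^Q$.*

*Proof.* We count layer by layer, as in Bartlett et al. (1998). A family of $h\ge q$ polynomials of degree at most $J$ in $q$ variables takes at most $(8eJh/q)^q$ sign vectors in $\{-,0,+\}^h$ (Warren (1968); Goldberg and Jerrum (1995)). For $h<q$ it takes at most $3^q$. Once the signs in earlier layers are fixed, the gates of a layer form such a family with $h\le H$. So each of the $J-1$ hidden layers contributes a factor of at most $(22JH)^q$. □

## 3 SOFT-TRIM: THEORY

**Trimming Objective.** Fix $\sigma\in(0,1]$. Before training, draw $\xi_1,\dots,\xi_d$ independently and uniformly from $[1,1+\sigma]$, and then minimize
$$F(w):=L(x(w))+\lambda\sum_{r=1}^d\xi_r|w_r|.\tag{3}$$
In the variables $\xi_rw_r$ this is the ordinary $\ell_1$ objective, with the columns of the Jacobian slightly rescaled. Nothing else is random. We write $\xi s$ for the vector $(\xi_rs_r)_{r\in Q}$.

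For $B\ge1$, call $w$ *$B$-bounded* if

- (i) $\|w\|_1\le B$;
- (ii) the first and second partial derivatives of $x^\pi$ at $w$, in the coordinates $Q$, are at most $B$ in absolute value;
- (iii) $a=\nabla L(x(w))$ satisfies $\|a\|_1\le B\lambda$.

Every point is $B$-bounded for some $B$. For a failure probability $\delta\in(0,1)$, put
$$T_0:=\frac{32B^4d}{\sigma\delta},\qquad T:=(22JH)^J\,T_0,$$
with the conventions $T^{-\infty}=T_0^{-\infty}=0$ and $1/\infty=0$.

**Theorem 1 (Soft-Trim for Joint Training).** *Fix a network, a training set, a loss satisfying (2), and $\lambda,B,\delta$. With probability at least $1-\delta$, every $B$-bounded local minimum $w$ of (3) satisfies*
$$\sum_{j=1}^J\Big[nnz(W^{(j)})-m_\tau-\kappa_j\Big]_+\le\frac{nnz(w)}c\tag{4}$$
*for all $c\in(0,\infty]$, where $\tau=T^{-c}$. For local minima on a single piece, the same statement holds with $\tau=T_0^{-c}$.*

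In particular, for $1<c<\infty$,
$$nnz(w)\le\frac c{c-1}\sum_j(m_\tau+\kappa_j).$$
Once $c>nnz(w)$, every layer satisfies $nnz(W^{(j)})\le m_\tau+\kappa_j$. Note that $T_0$ has no explicit dependence on the depth, the sample size or the number of classes.

The proof has two steps. Each weight in excess of $m_\tau+\kappa_j$ creates a nearly flat direction of the objective. Local minima with many such directions can only occur for a small set of penalties.

**Lemma 2 (Flat Directions).** *Assume (2). Let $w$ be $B$-bounded, let $k$ be the left side of (4), and put $f:=L\circ x^\pi/\lambda$ on $\mathbb R^Q$. Then $\|\nabla f(w)\|_\infty\le B^2$ and $\|\nabla^2f(w)\|\le2qB^3$. Moreover, there are orthonormal vectors $v_1,\dots,v_k$, each in some $U_j$, with $v_i^T\nabla^2f(w)v_i\le\tau qB^2$.*

*Proof.* We have
$$\lambda\nabla f=V^Ta,\qquad\lambda\nabla^2f=V^T(\nabla^2L)V+\sum_la_l\nabla^2x_l^\pi.$$
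The two norm bounds follow from (2), (ii) and (iii).

Let $S$ attain $m_\tau$. The vectors of $U_j$ annihilated by the rows $S$ of $V$ form a subspace of dimension at least $|Q_j|-\kappa_j-m_\tau$. These subspaces are orthogonal for different $j$. Let $v$ be a unit vector in one of them. Since $x^\pi$ is affine in each block, $v^T\nabla^2x^\pi_lv=0$ for all $l$. Therefore
$$v^T\nabla^2f\,v\le\frac1\lambda\sum_{l\notin S}|a_l|(Vv)_l^2\le\tau qB^2.\qquad\square$$

At a kink, the objective is described by $f$ only along an algebraic set, which may be singular or sharply curved. The next lemma needs no regularity of this set. We use the area inequality: if $Y$ is a $C^1$ map from an open subset of $\mathbb R^q$ to $\mathbb R^q$ and $E$ is Borel, then $\mathrm{vol}\,Y(E)\le\int_E|\det DY|$ (Evans and Gariepy (1992)).

**Lemma 3 (Flat Minima Are Rare).** *Let $\mathcal Z\subseteq\mathbb R^q$ be the common zero set of finitely many polynomials of degree at most $J$. Let $g\in C^2(\mathbb R^q)$, $\rho,\theta>0$ and $1\le k\le q$. Let $E$ be the set of $y\in\mathbb R^q$ for which $v\mapsto g(v)-y\cdot v$ has a local minimum $w$ on $\mathcal Z$ such that*

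- *$\|\nabla^2g(w)\|\le\frac12$ and $\|w+y-\nabla g(w)\|_\infty\le\rho$;*
- *there are orthonormal $v_1,\dots,v_k$ with $w+\mathbb Rv_i\subseteq\mathcal Z$ and $v_i^T\nabla^2g(w)v_i\le\theta$.*

*Then $E$ has outer measure at most $(4J\rho)^q(2\theta)^k$.*

*Proof.* **Step 1: change of variables.** For such a pair $(y,w)$, put $G=\nabla^2g(w)$, $\nu=y-\nabla g(w)$ and $p=w+\nu$. Local minimality gives
$$\nu\cdot h\le\tfrac12h^TGh+o(|h|^2)\qquad\text{as }h\to0\text{ with }w+h\in\mathcal Z.\tag{5}$$
Hence $|w+h-p|^2-|w-p|^2=|h|^2-2\nu\cdot h\ge(\frac12-o(1))|h|^2$. So $(p,w)$ belongs to the semialgebraic set
$$\Gamma:=\{(p,w):w\text{ is a strict local minimizer of }|\cdot-p|\text{ on }\mathcal Z\},$$
and $y=p-w+\nabla g(w)$.

**Step 2: each fiber of $\Gamma$ has at most $(2J)^q$ points.** We adapt the argument of Milnor (1964). Take $t$ points above a given $p$. Surround them by disjoint closed balls, in each of which the center is the unique point of $\mathcal Z$ closest to $p$. Let $R$ be the sum of squares of the polynomials defining $\mathcal Z$. By compactness, for large $\mu$ the polynomial $\phi(v)=|v-p|^2+\mu R(v)$ is larger on each boundary sphere than at its center.

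This persists for $\phi(v)-b\cdot v$ when $b$ is small, and by Sard's theorem we may take $b$ to be a regular value of $\nabla\phi$. Each ball then contains a nondegenerate solution of $\nabla\phi=b$. Bézout's theorem gives $t\le(2J-1)^q$.

**Step 3: smooth branches.** For $(p,w)\in\Gamma$, let $r(p,w)$ be the largest $r\in(0,1]$ such that $w$ minimizes $|\cdot-p|$ on $\{v\in\mathcal Z:|v-w|<r\}$. The set-valued map $p\mapsto\{(w,r(p,w)):(p,w)\in\Gamma\}$ is semialgebraic and finite-valued. For any such map there are finitely many disjoint open semialgebraic sets, with dense union, on each of which it splits into analytic branches with distinct values (Drusvyatskiy et al. (2016), Theorem 3.5 of the arXiv version).

The complement of these sets has dimension less than $q$. So does the part of $\Gamma$ above it, because the fibers are finite. That part is a finite union of manifolds of dimension less than $q$, and its image under the $C^1$ map $(p,w)\mapsto p-w+\nabla g(w)$ is null.

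Now fix a branch $(w(p),r(p))$ and put $Y(p)=p-w(p)+\nabla g(w(p))$. We claim that
$$|\det DY(p)|\le(2\theta)^k\tag{6}$$
whenever $(p,w(p))$ arises as in Step 1. Such $p$ lie in $[-\rho,\rho]^q$. Apply the area inequality, on each branch, to the Borel set of points of this cube where (6) holds. By Step 2 the total is at most $(2J)^q(2\rho)^q(2\theta)^k$. It remains to prove (6).

**Step 4: the derivative of a branch.** Put $\psi(p)=p\cdot w(p)-\frac12|w(p)|^2$. Since $w(\cdot)$ and $r(\cdot)$ are continuous,
$$\psi(p')\ge p'\cdot z-\tfrac12|z|^2\qquad\text{for $p'$ near $p$ and $z\in\mathcal Z$ near $w(p)$}.\tag{7}$$
Taking $z=w(p)$ shows that $\nabla\psi(p)=w(p)$ throughout the branch. So $D:=Dw(p)=\nabla^2\psi(p)$ is symmetric.

Let $(p,w)$ arise as in Step 1. In (7) take $p'=p+tu$ and $z=w+tv$, where $u\in\mathbb R^q$ and $v\in\{0,v_1,\dots,v_k\}$. Equality holds at $t=0$, and $t$ may have either sign. So the linear terms agree, and the quadratic terms give
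$$u^TDu\ge2u\cdot v-|v|^2.\tag{8}$$

Next put $h=w(p+tu)-w=tDu+o(t)$. By the definition of $\psi$,
$$\psi(p+tu)=\psi(p)+t\,u\cdot w+\nu\cdot h+t\,u\cdot h-\tfrac12|h|^2.$$
Comparing with the Taylor expansion of $\psi$ gives $\nu\cdot h=\frac12t^2(|Du|^2-u^TDu)+o(t^2)$. Substituting in (5) yields
$$DAD\preceq D,\qquad\text{where }A:=I-G\succeq\tfrac12I.\tag{9}$$

**Step 5: the determinant.** Let $P=A^{1/2}DA^{1/2}$ and $M=I-P$. By (9), $P^2\preceq P$, so $0\preceq M\preceq I$. Also $DY=I-AD$ is similar to $M$. Using (8) with $u=Av_i$ and $v=v_i$,
$$(A^{1/2}v_i)^TM(A^{1/2}v_i)=v_i^TAv_i-(Av_i)^TD(Av_i)\le1-v_i^TAv_i=v_i^TGv_i\le\theta.$$
Let $C$ have columns $A^{1/2}v_i$. Hadamard's inequality gives $\det(C^TMC)\le\theta^k$, while $\det(C^TC)\ge2^{-k}$. So the compression of $M$ to the range of $C$ has determinant at most $(2\theta)^k$. Its compression to the orthogonal complement has determinant at most $1$. Fischer's inequality bounds $\det M$ by the product of the two, which proves (6). □

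*Proof of Theorem 1.* Suppose (4) fails at $w$ for some $c$, and let $k$ be its left side. Then $1\le k\le q$ and $k>q/c$. Hence $\tau^k\le T^{-q}$, or $\tau^k\le T_0^{-q}$ in the single-piece statement. This condition no longer involves $c$.

**Single piece.** Fix $Q$ and $s$. The points of $\mathbb R^Q$ with signs $s$ that lie on a single piece form an open set, on which $f=L\circ x/\lambda$ is $C^2$. At a local minimum, $\xi s=-\nabla f(w)$ and $\nabla^2f(w)\succeq0$. By Lemma 2 and Hadamard's inequality, a violation has
$$0\le\det\nabla^2f(w)\le(2qB^3)^qT_0^{-q}.$$
Apply the area inequality to $-\nabla f$ on the points of $[-B,B]^Q$ that satisfy this bound. The density of $\xi s$ is at most $\sigma^{-q}$, the domains for different $s$ are disjoint, and there are at most $(ed/q)^q$ supports. So the failure probability is at most
$$\sum_{q\ge1}\Big(\frac{ed}q\cdot2B\cdot\frac{2qB^3}{\sigma T_0}\Big)^q=\sum_{q\ge1}\Big(\frac{e\delta}8\Big)^q\le\delta.$$

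**General case.** Fix $Q,s,\pi,k$, and let
$$\mathcal Z=\{v\in\mathbb R^Q:z^\pi_u(v)=0\text{ whenever }\pi_u=0\}.$$
Points of $\mathcal Z$ near $w$ have pattern $\pi$ and signs $s$. So $w$ is a local minimum on $\mathcal Z$ of $g(v)-y\cdot v$, where
$$\beta=4qB^3,\qquad g=\frac{L\circ x^\pi}{\beta\lambda},\qquad y=-\frac{\xi s}\beta.$$
Neither $g$ nor $\mathcal Z$ depends on $\xi$. Each $z_u^\pi$ is affine in block $j$, so $w+U_j\subseteq\mathcal Z$. By Lemma 2, the conditions of Lemma 3 hold with $\rho=2B$ and $\theta=\frac12T^{-q/k}$.

The density of $y$ is at most $(\beta/\sigma)^q$, so a violation with these $Q,s,\pi,k$ has probability at most $(32JqB^4/(\sigma T))^q$. Summing over them with Lemma 1, and using $64e\le8\cdot22$, bounds the failure probability by
$$\sum_{q\ge1}q\Big(\frac{2ed}q\,(22JH)^{J-1}\,\frac{32JqB^4}{\sigma T}\Big)^q\le\sum_{q\ge1}q\Big(\frac\delta4\Big)^q\le\delta.\qquad\square$$

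We now turn to the comparison with the maximum-margin loss. Let $\gamma=\min_lx_l(w)$ be the smallest margin, and let
$$\mathcal M(\Delta):=\#\{l:x_l(w)\le\gamma+\Delta\}.$$
For a hard-margin classifier, $\mathcal M(0)$ is the number of tight margin constraints.

**Corollary 1 (Cross-Entropy Obeys a Maximum-Margin Bound).** *Let $L$ be the loss (1), and let $x$ be linear in $W^{(J)}$, as it is when the whole last layer is trained.*

*(a) With probability at least $1-\delta$, every local minimum that satisfies (i), (ii) and $\gamma\ge2$ obeys, for all $1<c<\infty$,*
$$nnz(w)\le\frac c{c-1}\sum_j\big(\mathcal M(\Delta)+\kappa_j\big),\qquad\Delta=c\log T+\log(2nB).$$

*(b) Fix the network, the data, $\sigma$ and $\eta,C>0$. With probability tending to one as $\lambda\to0$, every local minimum with $F(w)\le C\lambda\log(1/\lambda)$ obeys*
$$nnz(W^{(j)})\le\mathcal M(\eta\gamma)+\kappa_j\qquad\text{for all }j.$$
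*If some weights make all margins positive and $C$ is large enough, this includes all global minima.*

*Proof.* (a) The derivative of $F$ along the rescaling of $W^{(J)}$ vanishes. So
$$\gamma\|a\|_1\le\sum_l|a_l|x_l=\lambda\sum_{r\in Q_J}\xi_r|w_r|\le2\lambda B,$$
which gives (iii). A sample attaining $\gamma$ contributes at least $e^{-\gamma}/2$ to $\|a\|_1$, so $e^{-\gamma}\le2\lambda B$. Since $|a_l|\le e^{-x_l}$, the labels with $x_l>\gamma+\Delta$ have total gradient at most $2nB\lambda e^{-\Delta}=T^{-c}\lambda$. Hence $m_\tau\le\mathcal M(\Delta)$ for $\tau=T^{-c}$, and Theorem 1 applies.

(b) Put $t=\log(1/\lambda)$. The bound on $F$ gives $\|w\|_1\le Ct$, so (i) and (ii) hold with $B=O(t^J)$. It also gives $\log(1+e^{-\gamma})\le C\lambda t$, so $\gamma\ge(1-o(1))t$. Take $\delta=1/t$ and $c=d+1$. Then $\Delta=O(\log t)\le\eta\gamma$ for small $\lambda$, and $m_\tau\le\mathcal M(\eta\gamma)$ as in (a). The left side of (4) is an integer less than $1$, so it vanishes. Finally, scaling the last layer of a separating network by a suitable multiple of $t$ gives $F=O(\lambda t)$, uniformly in $\xi$. □

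## 4 SOFT-TRIM: SOLVER PRECISION

Deep-Trim argues that successful pruning needs an accurate solver. We now quantify this in the setting of its theorem, where one layer is trained and the others are frozen. Then $x^\pi$ and $z^\pi_u$ are affine. So $V$, $U:=U_j$ and $\kappa:=\kappa_j$ depend only on $Q$ and $\pi$.

**Definition 3 ($\epsilon$-Stationarity).** *A point $w$ is $\epsilon$-stationary, with subgradient $a\in\partial L(x(w))$, if*
$$|a^TVv+\lambda(\xi s)\cdot v|\le\epsilon\lambda\|v\|_1\qquad\text{for all }v\in U.\tag{10}$$

This is a weak requirement. It holds whenever $F$ has a Clarke subgradient $\zeta$ at $w$ with $|\zeta_r|\le\epsilon\lambda$ for all $r\in Q$. To see this, let $v\in U$ and let $w'$ be near $w$. By induction over layers, a small move from $w'$ along $v$ leaves the gates with $\pi_u=0$ unchanged, so $x(w'+tv)=x(w')+tVv$. If $F$ is differentiable at $w'$, it follows that $\nabla F(w')\cdot v=a'^TVv+\lambda(\xi s)\cdot v$ for every $a'\in\partial L(x(w'))$. Taking limits and convex combinations gives one $a\in\partial L(x(w))$ for which $\zeta$ satisfies the same identity on all of $U$.

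**Theorem 2 (Soft-Trim for Layerwise Training).** *Fix a network with one trainable layer, its inputs, and $B,\delta$. With probability at least $1-\delta$, the following holds simultaneously for all convex losses, all $\lambda>0$, all $c\in(0,\infty]$, and all $\tau,\epsilon\ge0$ with $\tau+\epsilon\le(nT)^{-c}$. Every $\epsilon$-stationary point at which the entries of $V$ are at most $B$ in absolute value satisfies*
$$\Big(1-\frac1c\Big)\,nnz(w)\le m_\tau+\kappa.$$

*Proof.* Suppose the bound fails, and let $S$ attain $m_\tau$. Then $k:=\dim U-|S|>q/c$, so $k\ge1$ and $\tau+\epsilon\le(nT)^{-q/k}$.

For each $(Q,\pi,S)$, fix in advance $k$ orthonormal vectors $v_i\in U$ that are annihilated by the rows $S$ of $V$. By (10),
$$|(\xi s)\cdot v_i|\le(B\tau+\epsilon)\sqrt q\le B\sqrt q\,(nT)^{-q/k},\qquad i=1,\dots,k.$$
The final bound defines an event that depends only on $(Q,s,\pi,S)$. Complete the $v_i$ to an orthonormal basis of $\mathbb R^Q$. Every other coordinate of $\xi s$ in this basis ranges over an interval of length at most $\sqrt q$. So the event has probability at most $(2B\sqrt q/\sigma)^q(nT)^{-q}$.

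There are at most $(2n)^q$ sets $S$ with $|S|<q$. By Lemma 1, the failure probability is at most
$$\sum_{q\ge1}\Big(\frac{2ed}q\,(22JH)^{J-1}\cdot2n\cdot\frac{2B\sqrt q}{\sigma nT}\Big)^q\le\sum_{q\ge1}\Big(\frac\delta{32}\Big)^q\le\delta.\qquad\square$$

Take $c=\infty$, choose $B$ to cover the finitely many patterns, and let $\delta\to0$. Almost surely, every stationary point of (3) then has $nnz(w)\le Nk_{\mathcal S}+\kappa$.

If $x$ is affine near $w$, as Deep-Trim assumes, the term $\kappa$ can be dropped even when some gates vanish. In that case (10) holds on all of $\mathbb R^Q$, and the proof runs with the pattern of a nearby point of $\mathbb R^Q$ on a single piece. Thus the Deep-Trim bound holds almost surely for (3), with no assumption on the Jacobian.

## 5 LOWER BOUNDS

In Section 5.1 we show that the factor $c/(c-1)$ is optimal. In Section 5.2 we show that the other features of our bounds are needed. Throughout, $\ell(t)=\log(1+e^{-t})$ is the logistic loss.

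### 5.1 The Trade-off Is Optimal

**Theorem 3.** *Fix $\sigma$, integers $1\le m<q$, and $0<c<q/(q-m)$. For all large $d$ there is a two-layer network with $d$ trainable weights, all in the first layer, with the following property. For $L(x)=\sum_l\ell(x_l)$ and $\lambda=1$, with probability tending to one as $d\to\infty$, objective (3) has a $3q$-bounded local minimum on a single piece with*
$$nnz(w)=q\qquad\text{and}\qquad m_\tau\le m\quad\text{for }\tau=d^{-c}.$$

*Proof.* **The network.** Put $\mu=1+\sigma/2$. Let $C$ be the $m\times q$ Vandermonde matrix $(i^{\,l-1})_{l,i}$, with each column rescaled to have sum $2\mu$. Any $m$ columns of $C$ are independent, and its row space $\Lambda$ contains $\mathbf 1$. Let $P$ be the orthogonal projection onto $\Lambda$.

Take disjoint groups $G_1,\dots,G_q$ of $\lfloor d/q\rfloor$ weights each. Put $\omega=d^{-c}/(3q)$ and $b=\log(1/\omega)$, and define
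$$u_i=-1+\sum_{r\in G_i}[w_r-1]_+,\qquad x=(Cu,\ b\mathbf 1+u)\in\mathbb R^{m+q}.$$

The map $u\mapsto-C^T\ell'(Cu)$ from $\Lambda$ to $\Lambda$ sends $0$ to $\mu\mathbf 1$ and has an invertible derivative there. Let $\rho<1/4$ be a small constant, chosen below. The image of the ball of radius $\rho$ contains a closed ball in $\Lambda$ of some radius $\rho_1\in(0,\sigma/4)$ around $\mu\mathbf 1$. Choose $c<c'<q/(q-m)$, put $\theta=d^{-c'}$, and let
$$\Omega=\{y\in\mathbb R^q:|Py-\mu\mathbf 1|\le\rho_1,\ |y-Py|\le\theta\}.$$
For large $d$ we have $\Omega\subset[1,1+\sigma]^q$.

**Choosing the support.** Let $R$ count the tuples $(r_1,\dots,r_q)\in\prod_iG_i$ with $(\xi_{r_1},\dots,\xi_{r_q})\in\Omega$. Then $\mathbb ER=\Theta(d^q\theta^{q-m})$. Any $m$ coordinates determine a point of $\Omega$ to within $O(\theta)$. So a slice of $\Omega$ with $i$ coordinates fixed has volume $O(\theta^{\,q-\max(i,m)})$. Disjoint tuples are independent, and $O(d^{2q-i})$ pairs of tuples share $i$ entries. Hence
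$$\frac{\mathrm{Var}\,R}{(\mathbb ER)^2}=\sum_{i=1}^qO\big(d^{-i}\theta^{-[i-m]_+}\big)\to0,$$
because $c'(i-m)<i$ for $1\le i\le q$. By Chebyshev's inequality, such a tuple exists with probability tending to one. Let $y\in\Omega$ be its vector of penalty coefficients.

**The local minimum.** Set $w_{r_i}=u_i+2$ with $|u|<1$, and set all other weights to zero. Up to a constant, $F$ equals
$$\Phi(u)=\sum_{l=1}^m\ell((Cu)_l)+\sum_{i=1}^q\ell(b+u_i)+y\cdot u.$$
On the unit ball, $\nabla^2\Phi\succeq2\alpha(P+\omega I)$ for some $\alpha>0$. Here and below the constants depend only on $m,q,\sigma$.

Choose $u^0\in\Lambda$ with $|u^0|\le\rho$ and $-C^T\ell'(Cu^0)=Py$. Then
$$\nabla\Phi(u^0)=(y-Py)+\ell'(b)\mathbf 1+O(\rho\omega).$$
We have $|\ell'(b)|\le\omega$ and $\mathbf 1\cdot v=\mathbf 1\cdot Pv$. So for $|v|=1/2$,
$$\Phi(u^0+v)-\Phi(u^0)\ge\alpha|Pv|^2-\omega\sqrt q\,|Pv|+\frac{\alpha\omega}4-\theta-O(\rho\omega)\ge\frac{\alpha\omega}4-O(\omega^2)-\theta-O(\rho\omega).$$
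Since $\theta=o(\omega)$, this is positive for small $\rho$ and large $d$. Thus $\Phi$ has a local minimum with $|u|<3/4$.

Small changes of the remaining weights leave their gates off and only increase the penalty. We therefore have a local minimum of $F$ on a single piece, with $q$ non-zero weights. It has $\|w\|_1\le3q$, Jacobian entries at most $3$, zero second derivatives of $x^\pi$, and $\|a\|_1\le2q$. Its last $q$ labels have total gradient at most $eq\omega\le d^{-c}$. □

For fixed $B,\sigma,\delta$ we have $T_0=\Theta(d)$. With one trainable layer, a single piece and $\tau=d^{-c}$ for $c>1$, Theorem 1 therefore gives
$$nnz(w)\le\Big(\frac c{c-1}+o(1)\Big)m_\tau.$$
The condition in Theorem 3 is equivalent to $q/m<c/(c-1)$, so no smaller constant works for all $B$. For $c\le1$ it allows every ratio $q/m$, so no constant works at all.

### 5.2 Effect of Each Hypothesis

**General position cannot replace the perturbation.** Take $\xi\equiv1$, the loss (1), and one sample with margins $x_0=\sum_{r=1}^dw_r$ and $x_h=x_0+w_h$ for $h\in[d]$, where $d\ge2$. The Jacobian has independent columns, so it is in general position. The objective is strictly convex and symmetric, so its minimizer is $t\mathbf 1$, with $t>0$ for small $\lambda$. The margins are $dt$ and $(d+1)t$. Thus $\mathcal M(\eta\gamma)=1$ for $\eta<1/d$, there are no kinks, and yet $nnz(w)=d$. Corollary 1(b) fails under the hypotheses of Deep-Trim.

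**The kink term is needed.** Take one output $x=\sum_r([w_r]_+-[w_r-1]_+)$ with loss $\ell$. If $2\lambda<|\ell'(d)|$, the global minimizer is $w=\mathbf 1$ for every $\xi$. It has $d$ non-zero weights and one label.

**Joint training needs more than stationarity.** Take $x=\sum_{r=1}^hu_r[v_r]_+$ with loss $\ell$, and coefficients $\xi_r,\xi'_r$ on $u_r,v_r$. For small $\lambda$, the equation $t\,\ell'(t)^2=\lambda^2\sum_r\xi_r\xi_r'$ has a root $t>0$. The point $v_r=\lambda\xi_r/|\ell'(t)|$, $u_r=\lambda\xi'_r/|\ell'(t)|$ has $x=t$ and is stationary on a single piece. It has $h$ non-zero weights in each layer and one label.

**The required precision can be exponential in depth.** Let $\varphi$ be the piecewise-linear interpolant of $t^2$ at the multiples of $2^{-h}$ in $[0,1]$. Yarotsky (2017) computes it by composing $h$ tent maps, which takes $h$ layers of two gates with skip connections. Take
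$$x=\sum_r\big(3[w_r]_+-\varphi([w_r]_+)\big),\qquad L(x)=[3d-x]_+,\qquad\lambda=1.$$
The slopes of $3t-\varphi(t)$ are $3-(2i+1)2^{-h}$ for $0\le i<2^h$, and one of them is within $2^{-h}$ of each $\xi_r$. Place $w_r$ at the midpoint of the corresponding interval. This is a fully dense $2^{-h}$-stationary point on a single piece, with one label, $J=h+2$, $H=2d$ and Jacobian entries at most $3$. So $T$ in Theorem 2 must grow at least exponentially with $J$.

## 6 CONCLUSION

After a small random perturbation of the $\ell_1$ penalty, the number of weights that survive training is governed by the labels of non-negligible gradient and by the kinks. This answers the question raised in Deep-Trim, removes the need for general position, and extends the analysis to joint training and inexact solvers. The trade-off between tolerance and sparsity is optimal for one trainable layer on a single piece. Our thresholds are worst-case, and we do not claim that they predict the pruning ratios seen in practice. It remains open whether kinks on confidently classified samples can be discounted in the same way as their labels.

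## REFERENCES

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript under double-blind review.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

L. Del Grande, C. Brune, and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. *arXiv:2603.17785*, 2026.

D. Drusvyatskiy, A. Ioffe, and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26, 2016. arXiv:1504.07694.

L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

S. Foucart, E. Tadmor, and M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. *arXiv:2004.04348*, 2020.

P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

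Y. Li and Y. Singer. The well tempered lasso. *arXiv:1806.03190*, 2018.

N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society B*, 72, 2010.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15, 1964.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

J. Nakhleh and R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. *arXiv:2505.21791*, 2025.

R. Parhi and R. Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems*, 2003.

J. Shenouda, R. Parhi, K. Lee, and R. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *Journal of Machine Learning Research*, 25, 2024.

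R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In *Advances in Neural Information Processing Systems*, 2019.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264, 1983.
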